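# How Many Positives Does a Tail Label Need? Distribution-Free Rates for Learning a Low-Rank Embedding

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Many labels in extreme multi-label data have only a few positive examples. This paper determines how much such labels can reveal about a shared low-rank embedding, in the worst case over data distributions.

We assume that $L$ labels are drawn independently from a population that is linearly separable in an unknown rank-$k$ projection of $\mathbb R^d$, where $k\ge2$ and $d$ exceeds a constant multiple of $k$. Each label has its own independent sample with $r$ positives, and a fraction $\nu$ of the labels may be arbitrary outliers. If $r\le k$, no number of labels or negatives brings the error of the learned embedding below a constant. If $r>k$, negatives are plentiful and $\nu+d\log^2(rL)/L\le(kr)^{-2}$, the minimax error is
$$\frac kr\Big(\frac dL+\nu\Big)^{1/k}$$
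up to absolute constants and a factor $(\log rL)^{2/k}$. The lower bound allows the learner an embedding of rank proportional to $d$. It holds for labels with inverse-polynomial margin and, separately, for labels defined on a single data distribution.

In the standard metalearning model the exponent is $1/(k+1)$. Hence the exponential number of tasks in the known few-sample upper bound is unavoidable. Our upper bounds are statistical and do not give an efficient algorithm.

**CCS Concepts**

• **Theory of computation** → *Sample complexity and generalization bounds*

**Keywords**

Multi-label Learning; Tail Labels; Metalearning; Minimax Rates

## 1. INTRODUCTION

A multi-label classifier assigns a set of labels to each example. In web-scale tagging and recommendation, the label vocabulary can run to hundreds of thousands. Embedding methods cope with this size by mapping the features to a few hundred dimensions and placing one linear classifier per label in that space [14, 18, 24].

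Most of the vocabulary is rarely observed. Xu, Tao and Xu [23] report three benchmarks in each of which over $10^4$ labels have at most two positives. They argue that such tail labels damage a low-rank fit, and they move them into a separate sparse component.

This raises a basic statistical question. One tail label says little about the embedding, but there are very many of them. Can their number make up for their size? The question is meaningful even if the tail obeys the low-rank model exactly. A label with $r$ positives determines its own $k$-dimensional classifier only to error about $k/r$. The embedding, however, is shared by all labels and might be learned far more accurately.

Here we answer the question without assumptions on the feature distributions. There is a threshold at exactly $k+1$ positives per label. Above it, with enough labels and negatives and few outliers, the error of the best learnable embedding is essentially $(k/r)(d/L+\nu)^{1/k}$.

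Positives and labels are therefore very unequal resources. Along this rate, halving the error takes twice as many positives per label, or $2^k$ times as many labels. Likewise, outliers forming a $2^{-k}$ fraction of the labels can keep the error at order $k/r$, however many labels are collected.

The main contribution is the lower bound. Each label carries a random linear mask, which its own classifier can cancel. The learner cannot remove the mask until it has seen about $k$ informative positives of that same label.

## 2. RELATED WORK

Work on tail labels has mostly concerned expressiveness and empirical accuracy. Bhatia et al. [5] replaced the global low-rank model by local embeddings, while Xu et al. [23] kept it and added a sparse correction. Guo et al. [12] argued that low-dimensional embeddings are expressive enough, and attributed their weakness to overfitting. Wei and Li [22] studied the effect of discarding tail labels on common evaluation metrics. We study instead the information that tail labels carry about the embedding.

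The theory of shared representations goes back to Baxter [4]. General bounds such as those of Maurer et al. [16] contain a term that vanishes only as the sample per task grows. Under assumptions on the design, such as Gaussian or sub-Gaussian features, a shared subspace can be estimated at parametric rates [7, 9, 19].

The closest work is that of Aliakbarpour et al. [1]. They considered halfspaces over a shared rank-$k$ linear map, with arbitrary task distributions. They proved that $k+2$ labeled examples per task and $d\,(1/\varepsilon)^{O(k)}$ tasks suffice for error $\varepsilon$, and noted that $k+1$ examples do not. Alon et al. [2] studied how many examples per task empirical risk minimization needs for general classes. To our knowledge, neither the necessity of exponentially many tasks nor the optimal trade-off between tasks and examples was known. Theorem 4 gives both in the model of [1].

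Our upper bound follows the outline of [1]: count the non-separable samples, bound the VC dimension of separability, and subsample a small certificate. We sharpen it with two classical tools, the leave-one-out argument [10, 20] and Carathéodory's theorem with a prescribed vertex [3]. Related bounds on random convex hulls appear in [13, 21]. Our threshold $k+1$ is the positives-only counterpart of the threshold in [1].

The lower bound combines a real-valued analogue of secret sharing [17] with moment matching under Gaussian noise [8, 15].

## 3. PROBLEM FORMULATION

A *label* is a pair $\lambda=(P^+,P^-)$ of distributions on $\mathbb R^d$, generating its positive and negative examples. An *embedding* is a matrix $U\in\mathbb R^{d\times K}$. Its error on $\lambda$ is that of the best linear classifier in the embedded space:
$$\operatorname{err}(U,\lambda)=\inf_{v,b}\Big[P^+\big(\langle Uv,x\rangle\le b\big)+P^-\big(\langle Uv,x\rangle>b\big)\Big]\le1. \tag{1}$$
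The two classes have equal weight, so a rare label cannot be handled by ignoring it.

### 3.1 Learning from Tail Labels

A *population* $\mathcal Q$ is a distribution over labels. It has *rank $k$* if, for some $U^*\in\mathbb R^{d\times k}$, almost every label has a classifier $(U^*v,b)$ with zero error. The risk of an embedding is
$$R(U)=\mathbb E_{\lambda\sim\mathcal Q}\operatorname{err}(U,\lambda).$$

The training set contains $L$ independent labels from $\mathcal Q$. Each comes with $r$ positives and $n$ negatives, all drawn independently. An adversary who knows the population, the sampled labels and the data may then replace the data of at most $\nu L$ labels. A *learner* maps the resulting training set to an embedding.

Throughout, $k\ge2$, and $c,C$ denote positive absolute constants that may change between statements. We make the usual measurability assumptions and write
$$\rho=\min\Big\{1,\ \nu+\frac dL\Big\},\qquad \bar\rho=\nu+\frac{d\log^2(rL)}{L}.$$

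### 3.2 Two Special Cases

A population has *margin $\gamma$* if all examples lie in the unit ball and each label has a unit vector $w\in\operatorname{col}(U^*)$ and a threshold $b$ such that $\langle w,x\rangle\ge b+\gamma$ on positives and $\langle w,x\rangle\le b-\gamma$ on negatives.

A population has a *single data distribution* $P$ if each label is a halfspace $S$, with $P^+=P(\cdot\mid S)$ and $P^-=P(\cdot\mid S^c)$. This is the case of a common pool of examples with complete annotations.

The upper bound holds for all rank-$k$ populations. The matching lower bound holds within each of these two subclasses.

## 4. LEARNING RULE

Call a training label *conflicting* under $U$ if the convex hulls of its embedded positives and its embedded negatives intersect. Equivalently, no halfspace in the embedded space fits its sample. In the spirit of [23], the rule fits a low-rank model while declaring as few labels as possible to be outliers.

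**Algorithm 1** Minimum-Conflict Embedding

**Input:** the training set and the rank $k$.

1. Keep at most $rL$ negatives of each label.
2. Return $\widehat U\in\mathbb R^{d\times k}$ with the fewest conflicting labels.

We use this rule to establish what is statistically achievable. We do not claim that Step 2 can be solved in polynomial time.

## 5. THEORETICAL ANALYSIS

We first bound the risk of Algorithm 1 and then prove the lower bounds. The last subsection treats labeled samples and arbitrary predictors.

### 5.1 Generalization Error

The first lemma shows that a poor embedding must produce conflicts.

**LEMMA 1.** *Let $P^+,P^-$ be distributions on $\mathbb R^k$, and let $\eta$ be the infimum in (1) over all halfspaces of $\mathbb R^k$. Let $r\ge k+1$. Let $\psi$ be the probability that the convex hull of $r$ draws from $P^+$ meets that of $n$ draws from $P^-$. Then*
$$\eta\le 41\,\frac kr\,\psi^{1/k}+2\psi+\frac{6k}{n}. \tag{2}$$

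PROOF. For finite samples $X^+,X^-$ with disjoint hulls, let $a$ be the shortest vector in $\operatorname{conv}X^+-\operatorname{conv}X^-$, and let $b=\max_{z\in X^-}\langle a,z\rangle$. The rule $\langle a,z\rangle>b$ classifies both samples correctly.

By Carathéodory's theorem, $a$ is a difference of convex combinations of at most $k+1$ points from each side. Deleting any other point changes neither $a$ nor $b$. If the hulls intersect, at most $k+1$ points from each side witness the intersection.

In either case, at most $k+1$ points on each side have the following property: the remaining sample is separable, and its rule misclassifies the deleted point. Apply this after adding one fresh positive, and then one fresh negative. By exchangeability, a sample of $h$ positives and $n$ negatives satisfies
$$\eta\cdot\Pr[\text{separable}]\le\frac{k+1}{h+1}+\frac{k+1}{n+1}. \tag{3}$$

We may assume $\eta>6k/n\ge4(k+1)/n$. Take $h=\lceil4(k+1)/\eta\rceil\le7k/\eta$. By (3), the hulls intersect with probability at least $1/2$. If $r\ge h$, then $\psi\ge1/2$ and (2) follows from $\eta\le1$.

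Suppose $r<h$, and draw one more positive $z_0$. Every point $p$ in the hull of the $h$ positives lies in the hull of $z_0$ and at most $k$ of them. This is trivial if $p=z_0$. Otherwise, follow the ray from $z_0$ through $p$ to its last point in the hull. That point lies in a face of dimension at most $k-1$.

Thus, with probability at least $1/2$, some $k$ of the $h$ positives, together with $z_0$, have a hull that meets the hull of the negatives. A uniformly random subset of $r-1$ of the $h$ positives contains these $k$ with probability
$$\binom{r-1}{k}\Big/\binom hk\ge\Big(\frac{r-1}{eh}\Big)^k.$$
The subset and $z_0$ form $r$ independent positives. Therefore
$$\psi\ge\frac12\Big(\frac{(r-1)\eta}{7ek}\Big)^k.$$
Using $r-1\ge2r/3$ and $2^{1/k}\le\sqrt2$ gives $\eta\le41(k/r)\psi^{1/k}$. □

We invoke two standard facts.

* **(F1)** [11] Suppose a class has $p$ real parameters, and membership is determined by the signs of $q\ge2$ polynomials of degree at most $\Delta$ in the parameters and the instance. Then its VC dimension is $O(p\log(q\Delta))$.
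* **(F2)** [6, 20] For a class of $\{0,1\}$-valued functions of VC dimension at most $V\ge1$, and the empirical mean $\widehat{\mathbb E}$ over $L$ i.i.d. instances,
$$\mathbb E\sup_f\big(\mathbb Ef-2\widehat{\mathbb E}f\big)\le CV\log(2L)/L.$$
This is the integrated form of the relative deviation inequality.

**THEOREM 1.** *Let $r\ge k+1$. For every rank-$k$ population and every adversary, Algorithm 1 satisfies*
$$\mathbb E\,R(\widehat U)\le C\Big[\frac kr\,\bar\rho^{\,1/k}+k^2\bar\rho+\frac kn\Big].$$

PROOF. Put $n'=\min\{n,rL\}$. Let $f_U$ indicate that the sample of a label is conflicting under $U$, and let $\Psi(U)=\mathbb Ef_U$ for an uncorrupted label.

Form the $(k+1)\times(r+n')$ matrix with columns $(1,U^Tx)$ for positives and $-(1,U^Tx)$ for negatives. A conflict occurs exactly when these columns have a nontrivial nonnegative linear dependence. A dependence of minimal support is unique up to scale, and Cramer's rule expresses its coefficients as minors.

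Hence $f_U$ is determined by the signs of at most $(2(r+n'))^{k+1}$ minors, each of degree $O(k)$. By (F1), the class $\{f_U\}$ has VC dimension $O(dk^2\log(rL))$.

Under $U^*$, only corrupted labels conflict. So $\widehat U$ has at most $\nu L$ conflicts on the corrupted data, and at most $2\nu L$ on the original data. By (F2),
$$\mathbb E\,\Psi(\widehat U)\le Ck^2\bar\rho. \tag{4}$$

Apply Lemma 1 to the embedded distributions of each label, and average over $\mathcal Q$ using Jensen's inequality. For every $U$,
$$R(U)\le41\frac kr\Psi(U)^{1/k}+2\Psi(U)+\frac{6k}{n'}.$$
Now substitute (4), again using Jensen's inequality. The result follows because $(Ck^2)^{1/k}$ is bounded and $k/n'\le k/n+k^2\bar\rho$. □

According to Theorem 1, when $\nu=0$, just $k+1$ positives per label drive the risk to zero as $L$ and $n$ grow. The convergence in $L$ is very slow. We next show that no learner does substantially better.

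### 5.2 Minimax Lower Bound

We need two distributions that become almost identical under Gaussian noise, although only one of them is positive.

**LEMMA 2.** *Let $t\ge4$ be an integer and $\delta=t^{-2}$. There are distributions $A$ on $[\delta,1]$ and $B$ on $[-1,1]$ with $A\{\delta\}\ge1/2$ and $B\{-\delta\}\ge1/11$ such that, for independent $p\sim A$, $q\sim B$ and $\xi\sim N(0,1)$,*
$$\operatorname{TV}\big(p/\sqrt2+\xi,\ q/\sqrt2+\xi\big)\le2^{(1-t)/2}.$$

PROOF. Let $x_0,\dots,x_t$ be the extreme points of the degree-$t$ Chebyshev polynomial $T_t$ rescaled to $[\delta,1]$. Lagrange interpolation gives weights $a_j$ with $F(-\delta)=\sum_ja_jF(x_j)$ for every polynomial $F$ of degree at most $t$. The weights sum to one and alternate in sign, so
$$\sum_j|a_j|=T_t\Big(1+\frac{4\delta}{1-\delta}\Big)\le\cosh\Big(t\sqrt{\tfrac{8\delta}{1-\delta}}\Big)\le10.$$
Thus $S=\sum_ja_j^+=1+\sum_ja_j^-\le11/2$. Writing $[x]$ for a point mass, set
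$$A=\tfrac12[\delta]+\frac1{2S}\sum_ja_j^+[x_j],\qquad B=\tfrac12[\delta]+\frac1{2S}\Big([-\delta]+\sum_ja_j^-[x_j]\Big).$$
These distributions have the stated atoms and the same first $t$ moments.

Relative to $N(0,1)$, the density of $N(a,1)$ is $\sum_ja^j\mathrm{He}_j/j!$. The Hermite polynomials $\mathrm{He}_j$ are orthogonal with squared norms $j!$, and all moments of $p/\sqrt2$ and $q/\sqrt2$ lie in $[-1,1]$. By Cauchy–Schwarz, the total variation distance is at most
$$\tfrac12\Big(\sum_{j>t}4/j!\Big)^{1/2}\le2^{(1-t)/2}.\qquad\square$$

**The hard populations.** Assume $k\le d/2$, and set
$$s=d-k,\qquad\theta=\frac{\rho^{1/k}}{110},\qquad\tau=\frac{\theta}{\sqrt k},\qquad t=\lceil2k\log_2(1/\theta)\rceil+4.$$
Take $A,B,\delta$ from Lemma 2, and fix any $0<\varepsilon\le\min\{1,k\theta/r\}$.

Write $x=(z,y)$ with $z\in\mathbb R^{k-1}$ and $y\in\mathbb R^{s+1}$, where $\mathbb R^{s+1}$ has basis $e_0,\dots,e_s$. The hidden parameter is $u\in\{\pm1\}^{s+1}$ with $u_0=1$.

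A label of the population $\mathcal Q_u$ is specified by an $(s+1)\times(k-1)$ *mask* $M$. Its entries are independent $N(0,\tau^{-2})$, conditioned on $\tau\|M\|_F\le D$. The examples of the label are as follows.

* Every negative equals the origin.
* With probability $1-\varepsilon$, a positive equals the fixed point $x^\circ=\big(\frac{\tau}{2D\sqrt d}(1,0,\dots,0),\ e_0\big)$.
* With probability $\varepsilon$, a positive is *light*. Independently draw $z\sim N(0,I)$ conditioned on $\|z\|\le D$, a uniform index $i\in\{1,\dots,s\}$, $p\sim A$ and $q\sim B$. The positive is
$$x=(z,\ Mz+g),\qquad g=\frac{p+q}2\,e_0+u_i\,\frac{p-q}2\,e_i. \tag{5}$$

We choose $D=O(\sqrt{dk+\log(rL)})$, with $D\ge1$, so that each conditioning removes probability at most $1/(200rL)$.

The linear function $\langle u,y\rangle-\langle M^Tu,z\rangle$ equals $p\ge\delta$ on light positives. It is at least $1/2$ at $x^\circ$ and is zero at the origin. It depends on $x$ only through $(z,\langle u,y\rangle)$, so $\mathcal Q_u$ has rank $k$.

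The weight vector of this function has norm at most $\sqrt d(1+D/\tau)$, and all examples have norm $O(D^2/\tau)$. After a common rescaling, which does not affect the learning problem, $\mathcal Q_u$ therefore has a margin $\gamma$ with
$$1/\gamma\le\operatorname{poly}\big(d,\ \rho^{-1/k},\ \log(2rL)\big). \tag{6}$$
The degree of this polynomial is an absolute constant.

The next lemma shows that the training set hides half of $u$.

**LEMMA 3.** *Let $u_1,\dots,u_s$ be independent uniform signs. There are an adversary, a random element $\omega$ independent of $u$, and a set $I=I(\omega)\subseteq\{1,\dots,s\}$ such that:*

1. *$|I|\le s/2$ with probability at least $0.9$;*
2. *with probability at least $0.99$, the corrupted training set equals a fixed function of $(\omega,u_I)$.*

PROOF. Drop the conditioning of $M$ and $z$. For each $u$, this changes the law of the training set by at most $0.01$ in total variation. It therefore suffices to represent the unconditioned data exactly. The adversary couples the two versions and acts only when they agree.

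Consider one label with $J$ light positives. Let $Z$ be the $J\times(k-1)$ matrix of their vectors $z_1,\dots,z_J$. Call the label *masked* if $J=0$ or $ZZ^T\succeq\tau^2I_J$.

*Masked labels.* Given $Z$, each coordinate of $(Mz_1,\dots,Mz_J)$ is a Gaussian vector with covariance $\tau^{-2}ZZ^T\succeq I_J$, and different coordinates are independent. We may thus generate
$$Mz_l=\xi_l+\xi_l',$$
where the $\xi_l$ are independent standard Gaussian vectors and $(\xi'_l)_l$ is independent of them. Neither family depends on $u$.

Suppose point $l$ has index $i$. In the orthonormal pair $(e_0\pm e_i)/\sqrt2$, the vector $g_l$ has coordinates $(p,q)/\sqrt2$ if $u_i=1$, and $(q,p)/\sqrt2$ if $u_i=-1$. By Lemma 2, the two possible laws $\mu_\pm$ of $g_l+\xi_l$ are within total variation $2^{(3-t)/2}\le\theta^k$. Hence
$$\mu_\pm=(1-\theta^k)\mu_0+\theta^k\mu'_\pm$$
for a common distribution $\mu_0$. Select the mixture component by an independent coin.

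*Exposed points.* Call a light positive *exposed* if its label is not masked or its coin selects $\mu'_\pm$. Let $\omega$ contain all the random choices above, including a draw for each of the two signs at every exposed point. Then $\omega$ is independent of $u$ and determines the exposed points. The data of a label depend on $u$ only through the signs indexed by its exposed points.

*Counting exposed points.* Suppose $1\le J=j<k$ and the label is not masked. Then some unit vector $\alpha$ satisfies $\|\sum_l\alpha_lz_l\|<\tau$. So some $z_l$ is within distance $\sqrt j\,\tau\le\theta$ of the span of the others. That span has codimension at least $k-j$, and a standard normal variable lies in $[-\theta,\theta]$ with probability at most $\theta$. Therefore
$$\Pr[\text{not masked}\mid J=j]\le j\,\theta^{k-j}.$$

Since $J\sim\mathrm{Bin}(r,\varepsilon)$ and $r\varepsilon\le k\theta$, we have $\Pr[J=j]\le(k\theta)^j/j!$ and
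$$\mathbb E\big[J\mathbf 1_{J\ge k}\big]\le k\,\mathbb E\binom Jk\le k\frac{(k\theta)^k}{k!}.$$
The expected number of exposed points per label is thus at most
$$\sum_{j<k}j^2\frac{(k\theta)^j}{j!}\theta^{k-j}+k\frac{(k\theta)^k}{k!}+k\theta^k\le3k^2(e\theta)^k\le(11\theta)^k\le\frac{\rho}{100}.$$
By Markov's inequality, with probability at least $0.9$ the total number of exposed points is at most $(d+\nu L)/10\le\max\{s/2,\nu L\}$.

*The adversary.* If at most $\nu L$ points are exposed, the adversary replaces all positives of every affected label by $x^\circ$, and we take $I=\emptyset$. Otherwise it does nothing, and $I$ is the set of indices of the exposed points. Both claims follow. □

**THEOREM 2.** *Let $k\le K\le cd$, and let $r,n,L\ge1$ and $\nu\in[0,1]$ be arbitrary. For every learner with output in $\mathbb R^{d\times K}$, there are a rank-$k$ population and an adversary such that*
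$$\mathbb E\,R(\widehat U)\ge c\min\Big\{1,\ \frac kr\,\rho^{1/k}\Big\}.$$
*The population has all its negatives at the origin and has a margin satisfying (6).*

PROOF. Take $\varepsilon=\min\{1,k\theta/r\}$ and a uniformly random $u$.

Consider a label with mask $M$, and a classifier with weights $(a,w)$ and threshold $b$. If $b<0$, the classifier errs on every negative. Suppose $b\ge0$.

With probability at least $\varepsilon/22$, a positive is light and has $(p,q)=(\delta,-\delta)$. By (5), its score is then
$$\langle a+M^Tw,z\rangle+\delta\,w_iu_i.$$
The law of $z$ is symmetric. So if $w_iu_i\le0$, this positive is missed with probability at least $1/2$.

Let $W$ be the projection of $\operatorname{col}(\widehat U)$ onto the coordinates $e_1,\dots,e_s$. We have shown that
$$R(\widehat U)\ge\frac{\varepsilon}{44s}\,\min_{w\in W}\big|\{i:w_iu_i\le0\}\big|. \tag{7}$$

Run the learner on the function of $(\omega,u_I)$ from Lemma 3, including its internal randomness in $\omega$. Condition on $(\omega,u_I)$ with $|I|\le s/2$. Then $W$ is fixed, and at least $s/2$ signs of $u$ remain independent and uniform.

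Since $\dim W\le K$, Sauer's lemma bounds the number of patterns $(\mathbf 1[w_i>0])_i$ with $w\in W$ by $(es/K)^K$. By Hoeffding's inequality, a fixed pattern disagrees with $u$ in fewer than $s/8$ places with probability at most $e^{-s/16}$. Each disagreement has $w_iu_i\le0$. For a small enough $c$, the condition $2\le K\le cd$ gives $(es/K)^Ke^{-s/16}\le1/2$.

On the actual training set, the minimum in (7) is therefore at least $s/8$ with probability at least $0.9/2-0.01$. The expected risk, averaged over $u$, is $\Omega(\varepsilon)$. Some $u$ attains this bound. □

Together, the two theorems identify the minimax risk $R^*$ of rank-$k$ learners.

**COROLLARY 1.** *Let $k\le cd$, $r\ge k+1$, $n\ge r\rho^{-1/k}$ and $\bar\rho\le(kr)^{-2}$. Then*
$$c\,\frac kr\Big(\frac dL+\nu\Big)^{1/k}\le R^*\le C(\log rL)^{2/k}\,\frac kr\Big(\frac dL+\nu\Big)^{1/k}.$$

PROOF. The lower bound is Theorem 2. For the upper bound, apply Theorem 1 with
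$$k^2\bar\rho\le k^2\bar\rho^{1/2}\bar\rho^{1/k}\le\frac kr\bar\rho^{1/k},\qquad\frac kn\le\frac kr\rho^{1/k},\qquad\bar\rho\le\rho\log^2(rL).\qquad\square$$

The factor $(\log rL)^{2/k}$ is at most $4$ whenever $\log(rL)\le2^k$. For the embedding dimensions used in practice, the two bounds thus differ by an absolute constant.

Theorem 2 also shows that, for $r>k$, reaching a risk $\eta<ck/r$ requires
$$L\ge d\Big(\frac{ck}{r\eta}\Big)^k$$
labels, even without outliers.

### 5.3 Labels with at Most $k$ Positives

Below $k+1$ positives, additional labels do not help at all.

**THEOREM 3.** *Let $r\le k\le K\le cd$ and $\nu=0$. For all $n,L$ and every learner with output in $\mathbb R^{d\times K}$, some rank-$k$ population gives $\mathbb E\,R(\widehat U)\ge1/10$. The population has all its negatives at the origin and has a positive margin, which may depend on all the parameters.*

PROOF. It suffices to treat $r=k$. Write $x=(z,y)\in\mathbb R^{k-1}\times\mathbb R^{s}$, now with $s=d-k+1$. The hidden parameter is a uniform index $i^*\in\{1,\dots,s\}$.

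A label has a mask $M$ with independent $N(0,\sigma^2)$ entries and a diagonal matrix $\Sigma$. The entries $\Sigma_{ii}$ are independent, with uniform signs and with $\log|\Sigma_{ii}|$ uniform on $[0,T]$. Negatives equal the origin. A positive is
$$(z,\ Mz+\Sigma g),$$
where $g_{i^*}=1$, and $z$ and the other coordinates of $g$ are independent standard Gaussians. On positives, $\operatorname{sign}(\Sigma_{i^*i^*})\,(y-Mz)_{i^*}\ge1$. This function depends only on $(z,y_{i^*})$, so the population has rank $k$.

*The data hide $i^*$.* Stack the $k$ positives of one label as the rows of $(Z,Y)$, so that $Y=ZM^T+G\Sigma$. Almost surely $Z$ has rank $k-1$. Let $\alpha$ be a unit vector with $\alpha^TZ=0$. Given $Z$, observing $Y$ is equivalent to observing
$$\alpha^TG\Sigma\qquad\text{and}\qquad M^T+Z^\dagger G\Sigma.$$

Every coordinate of $\alpha^TG$ is nonzero almost surely. For coordinate $i^*$, this holds because $\pm\alpha$ is uniform on the sphere. Multiplying $\Sigma_{ii}$ by a fixed $a\ne0$ changes its law by at most $|\log|a||/T$ in total variation. A fixed shift changes the law of $M$ by an amount that tends to zero as $\sigma\to\infty$.

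Choose $T$ large, and then $\sigma$ large. By dominated convergence, the observation is arbitrarily close in total variation to $(Z,\operatorname{diag}\Sigma,M^T)$, whose law does not involve $i^*$. Since $L$ is finite, we may treat $\widehat U$ as independent of $i^*$, at an arbitrarily small cost in risk.

*The risk is large.* For a fresh label, consider the classifier with weights $(a,w)\in\operatorname{col}(\widehat U)$ and threshold $b$. As before, we may assume $b\ge0$. Put $\tilde w=\Sigma w$.

The score of a positive is Gaussian, with mean $\tilde w_{i^*}$ and variance at least $\sum_{i\ne i^*}\tilde w_i^2$. The positive is therefore missed with probability at least $\Phi(-1)>0.15$, unless $\tilde w_{i^*}^2>\|\tilde w\|^2/2$.

The vectors $\tilde w$ form a subspace of dimension at most $K$. The exception requires the orthogonal projector onto this subspace to have a diagonal entry above $1/2$ at $i^*$. The trace of the projector is at most $K$, so at most $2K$ indices qualify. The expected risk is at least $0.15(1-2K/s)$, which exceeds $1/8$ for small $c$.

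Finally, condition $M$, $z$ and $g$ on large balls, and rescale. This changes the expected risk arbitrarily little and gives a positive margin. □

Theorems 1 and 3 place the threshold at exactly $k+1$ positives. For comparison, [23] uses $k=200$ on its large datasets, whose tail labels often have $r\le2$. Any guarantee that such labels improve the embedding must rest on assumptions beyond low-rank separability.

### 5.4 A Single Data Distribution

The hard populations give each label its own distribution of positives. This freedom is not essential.

**PROPOSITION 1.** *The risk bounds of Theorems 2 and 3 hold, up to a factor $2$, for rank-$k$ populations with a single data distribution. No margin is claimed for these populations.*

PROOF. Each theorem uses a finite family of populations with negatives at the origin and a common margin $\gamma\in(0,1)$. Given such a population $\mathcal Q$, draw $H$ labels from it independently, with unit normals $w_1,\dots,w_H$.

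Let $P_j$ be the positive distribution of label $j$, dilated by $\gamma^{-j}$. For a small $\kappa>0$, set
$$S_j=\{x:\langle w_j,x\rangle>\gamma^{1-j}\},\qquad P\ \propto\ [0]+\sum_{j=1}^H\kappa^jP_j.$$
We have $P_j(S_j)=1$ and $0\notin S_j$. Also $P_{j'}(S_j)=0$ for $j'<j$, because points of $P_{j'}$ have norm at most $\gamma^{1-j}$. Hence, as $\kappa\to0$,
$$P(\cdot\mid S_j)\to P_j,\qquad P(\cdot\mid S_j^c)\to[0]$$
uniformly in total variation. The uniform distribution $\mathcal Q'$ on $S_1,\dots,S_H$ is a rank-$k$ population with the single data distribution $P$.

Given a learner $\mathcal A$, define $\mathcal A'$ as follows. It chooses distinct random indices $j_1,\dots,j_L\le H$, dilates the data of the $l$-th label by $\gamma^{-j_l}$, and runs $\mathcal A$.

Under $\mathcal Q'$, the $L$ training labels and one test label are distinct with probability at least $1-(L+1)^2/H$. On this event they arise from independent draws from $\mathcal Q$. Dilation does not change (1), and an adversary for $\mathcal Q$ transfers by undoing and then restoring the dilation.

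Thus, as $H\to\infty$ and $\kappa\to0$, the expected risk of $\mathcal A$ on the random population $\mathcal Q'$ differs by $o(1)$ from that of $\mathcal A'$ on $\mathcal Q$. Apply Theorem 2 or 3 to $\mathcal A'$. □

### 5.5 Labeled Samples and Arbitrary Predictors

We finally consider the model of [1]. A label, or task, is now a distribution on $\mathbb R^d\times\{\pm1\}$ and contributes $m$ labeled examples. In (1), the error is replaced by the ordinary misclassification probability. Rank, risk and outliers are defined as before, and $\bar\rho$ is computed with $r=m$.

**THEOREM 4.** *In this model the following hold.*

*(a) If $m\ge k+2$, the minimum-conflict embedding has expected risk at most*
$$C\Big[\frac km\,\bar\rho^{\,1/(k+1)}+k^2\bar\rho\Big].$$

*(b) If $k\le K\le cd$, every learner with output in $\mathbb R^{d\times K}$ has worst-case expected risk at least*
$$c\min\Big\{1,\ \frac km\,\rho^{1/(k+1)}\Big\}.$$

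*(c) Let $k\le cd$. Suppose an algorithm receives the training set and $N\ge1$ labeled examples of a fresh label from the same population, and may output any classifier for that label. Its worst-case expected error is at least*
$$c\min\Big\{1,\ \frac dN,\ \frac km\,\rho^{1/(k+1)}\Big\}.$$

PROOF. Associate with a labeled example $(x,\ell)$ the vector $\ell\cdot(1,x)\in\mathbb R^{d+1}$. Regard these vectors as positives and the origin as the only negative. Extend an embedding $U$ by the new first coordinate, which raises its rank by one.

Under this correspondence, conflicts are preserved. The least misclassification probability equals the error (1), since ties can be removed by an arbitrarily small shift of the threshold. Multiplying an associated vector by a positive number affects neither quantity.

(a) Repeat the proof of Theorem 1, applying Lemma 1 in $\mathbb R^{k+1}$ with $r=m$. All negatives coincide, so we may let $n\to\infty$ in (2). The matrix whose minors determine a conflict has the $m$ columns $\ell\cdot(1,U^Tx)$, so the VC bound is unchanged.

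(b) Use the populations $\mathcal Q_u$ with $(d+1,k+1,m)$ in place of $(d,k,r)$. Convert each positive $(z,y)$, where $z\in\mathbb R^k$, into the labeled example
$$x=(z_2,\dots,z_k,y)/z_1,\qquad\ell=\operatorname{sign}z_1. \tag{8}$$
Here $z_1\ne0$ almost surely, including at $x^\circ$, and $\ell\cdot(1,x)$ is a positive multiple of $(z,y)$.

The coefficient of $z_1$ in the true classifier becomes an intercept, so the converted population has rank $k$. A rank-$K$ learner for it yields a rank-$(K+1)$ learner for $\mathcal Q_u$ with the same risk. Theorem 2 applies.

(c) Use the same converted populations, with
$$\varepsilon=\min\Big\{1,\ \frac{(k+1)\theta}{m},\ \frac{s}{40N}\Big\}.$$
Append to $\omega$ the mask $M$ of the fresh label and all random choices behind its $N$ examples. Add the indices of its light examples to $I$. By Markov's inequality, there are at most $s/4$ of these with probability at least $0.9$. So $|I|\le3s/4$ with probability at least $0.8$. Except with probability $0.01$, the algorithm's input is a function of $(\omega,u_I)$.

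Independently, with probability at least $\varepsilon/22$, the test example is light with $(p,q)=(\delta,-\delta)$. Condition on this event. Before conversion, the example is
$$(z,\ Mz+u_i\delta e_i)=u_i\,(z',\ Mz'+\delta e_i),\qquad z'=u_iz.$$
By symmetry, $z'$ is independent of $u$. By (8), the feature vector depends only on $(z',M,i)$, while the label equals $u_i\operatorname{sign}z_1'$.

For $i\notin I$, this label is a fair coin given $(\omega,u_I)$ and the feature vector. The conditional error is therefore at least $0.8\cdot\frac14\cdot\frac12-0.01=0.09$. The expected error is $\Omega(\varepsilon)$. □

Part (c) shows that the obstacle does not come from insisting on a linear embedding. Ignoring the training labels and fitting the new label in $\mathbb R^d$ gives error $O(d/N)$ [20]. Fitting it in the learned embedding gives, by (F2), at most twice the bound in (a) plus $O(k\log(2N)/N)$. Apart from this fitting cost, the additive term in (a), and constant and logarithmic factors, no method improves in the worst case on the better of these two strategies.

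For $m=k+2$, part (b) shows that risk $\eta<c$ requires at least $d\,(c/\eta)^{k+1}$ tasks. The exponential dependence on $k$ in [1] is therefore necessary.

## 6. CONCLUSION

We have studied how much tail labels reveal about a shared rank-$k$ embedding when they are separable in it and are sampled independently. In the worst case, $k+1$ positives per label are necessary and sufficient. In the regime of Corollary 1, the minimax risk is $(k/r)(d/L+\nu)^{1/k}$, up to constants and the factor $(\log rL)^{2/k}$. Low rank alone therefore gives little reason to expect a long tail to improve an embedding beyond error $k/r$.

Three questions remain open. The first is whether the upper bound can be attained efficiently. The second is what rate holds when all labels are read from one shared training sample. The third is whether exact knowledge of the feature distribution removes the exponential dependence on $k$.
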